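# Diagonal conjugate gradient like methods with extrapolation: global convergence, and asymptotic complexity $O(\sqrt{\kappa_*}\log(1/\varepsilon))$ for smooth strongly convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohammad, Sulaiman and Mamat combined a safeguarded diagonal matrix with modified Polak–Ribière–Polyak and Liu–Storey parameters, and stated that the gradients tend to zero under the Wolfe line search. We give a smooth counterexample and prove an $O(\varepsilon^{-4})$ iteration bound in place of that statement. We then modify the two methods by a new restart switch, self-adjusting safeguards, a decrease test and an extrapolation step. If the objective is bounded below and has a Lipschitz gradient, the squared gradient norms of the modified methods are summable. If it is also strongly convex, relative accuracy $\varepsilon$ is reached in $O(\sqrt{\kappa_*}\log(1/\varepsilon))$ iterations, plus a dimension-dependent term independent of $\varepsilon$. Here $\kappa_*$ is the condition number under the best diagonal scaling, which the methods are not given. The results allow arbitrary Wolfe steps and need $O(n)$ storage. With Armijo backtracking, the strongly convex bound also holds for function and gradient evaluations.

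*Key words and phrases.* Conjugate gradient methods, diagonal preconditioning, global convergence, accelerated linear rate.

## 1. Introduction

This paper is concerned with two diagonal conjugate gradient (CG) like methods for unconstrained minimization. CG methods store only a few vectors, and a diagonal preconditioner preserves this advantage. The parameters of Polak–Ribière–Polyak (PRP) [16, 17] and Liu–Storey (LS) [11] are popular, but they need not produce descent directions.

Dong et al. [5] gave a correction that enforces sufficient descent for any CG parameter. Mohammad, Sulaiman and Mamat [13] joined it to a diagonal secant matrix with entries confined to a fixed interval. Their Theorem 3.2 asserts that $\|g_k\|\to0$ under the Wolfe line search, when the level set is bounded and the gradient is Lipschitz. Their Theorem 4.3 asserts R-linear convergence when
$$mI\preceq\nabla^2f(x)\preceq MI\quad\text{for all }x\in\mathbb R^n,\qquad m>0, \tag{1}$$
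with a factor that deteriorates with $n$ and $M/m$. Both proofs use a constant from their Lemma 2.4, which was derived under a positive lower bound on the gradient norms.

Stronger guarantees are known for other CG methods. Restarted methods reach $\|g_k\|\le\varepsilon$ in $O(\varepsilon^{-2})$ iterations on nonconvex problems [3, 12]. Das Gupta et al. [4] bounded the rates of classical methods with exact line search under (1). Karimi and Vavasis [9] and Nesterov et al. [15] combined CG or line search steps with Nesterov's acceleration, whose complexity is $O(\sqrt{M/m}\log(1/\varepsilon))$.

None of these bounds shows a gain from a diagonal matrix. The natural measure of that gain is
$$\kappa_*:=\min\{\kappa:\ \kappa^{-1}D\preceq\nabla^2f(x)\preceq D\text{ for all }x,\text{ for some positive diagonal }D\}. \tag{2}$$
It is at most $M/m$ and can be arbitrarily smaller. The closest results known to us concern gradient descent with a learned diagonal matrix. Kunstner et al. [10] obtained $O(\sqrt n\,\kappa_*\log(1/\varepsilon))$ iterations, plus a number of rejected steps of order $n$ times a logarithm. Gao et al. [6] obtained $O(\kappa_*\log(1/\varepsilon))$ as $\varepsilon\to0$. We know of no earlier bound of order $\sqrt{\kappa_*}\log(1/\varepsilon)$, uniform over this class, for a method with $O(n)$ storage that is not given $D$.

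Our contributions are the following.

- Theorem 3.2 of [13] is shown to be false. If $f$ is bounded below with Lipschitz gradient, and the descent parameter satisfies $t>1/(4\ell)$, the original methods still reach $\|g_k\|\le\varepsilon$ in $O(\varepsilon^{-4})$ Wolfe steps.
- For the modified methods, $\sum_k\|g_k\|^2<\infty$ under the same hypotheses. Neither a bounded level set nor fixed bounds on the diagonal matrix are needed.
- Under (1), the modified methods need $O(\sqrt{\kappa_*}\log(1/\varepsilon))$ iterations as $\varepsilon\to0$. Theorem 4.4 gives a bound at every accuracy, with a dimension-dependent transient. It also covers smooth convex functions with quadratic growth.
- Under (1), a simpler version without extrapolation needs $O(\kappa_*\log(1/\varepsilon)+n\log(eM/b))$ iterations, provided that the initial scale $b$ is at most $m$.

Section 2 describes the methods. Section 3 treats nonconvex functions, Section 4 proves the linear rates, and Section 5 concludes. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|v\|_B^2=v^TBv$, and superscripts denote coordinates.

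## 2. Algorithm

We minimize a continuously differentiable function $f:\mathbb R^n\to\mathbb R$ with gradient $g$. Write $g_k=g(x_k)$, $s_{k-1}=x_k-x_{k-1}$ and $y_{k-1}=g_k-g_{k-1}$. Fix
$$0<\ell\le1\le u,\qquad t>\frac1{4\ell},\qquad\eta>0,\qquad0<\delta_1<\delta_2<1. \tag{3}$$
The letter $C$ denotes positive constants that depend only on these six parameters.

Let $B_k=\operatorname{diag}(b_k^1,\dots,b_k^n)$ be positive definite and put $\gamma_k=\|g_k\|_{B_k^{-1}}$. We write the formulas of [13] in the metric of $B_k$. The diagonal matrix $Q_k$ has entries
$$q_k^i=\max\left\{\min\left\{\frac{s_{k-1}^i}{y_{k-1}^i},\frac u{b_k^i}\right\},\frac\ell{b_k^i}\right\}, \tag{4}$$
with $q_k^i=1/b_k^i$ if $k=0$ or $y_{k-1}^i=0$. The PRP and LS versions use, respectively,
$$\beta_k=\frac{g_k^TB_k^{-1}y_{k-1}}{g_{k-1}^TB_k^{-1}g_{k-1}}\qquad\text{and}\qquad\beta_k=\frac{g_k^TB_k^{-1}y_{k-1}}{-g_{k-1}^Td_{k-1}}.$$
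With the correction $\bar\beta_k=\max\{0,\ \beta_k-t\beta_k^2\,g_k^Td_{k-1}/\gamma_k^2\}$ of [5], the direction is
$$d_k=\begin{cases}-Q_kg_k,&\text{if }k=0\text{ or the switch holds},\\-Q_kg_k+\bar\beta_kd_{k-1},&\text{otherwise}.\end{cases} \tag{5}$$

The *original methods* of [13] take $B_k=I$, $x_{k+1}=x_k+\alpha_kd_k$ and the switch
$$|g_k^Ty_{k-1}|\,\|d_{k-1}\|\ge\eta\|g_k\|. \tag{6}$$
The modified methods use a switch of the kind found in [3, 12]:
$$\bar\beta_k\|d_{k-1}\|_{B_k}>\eta\gamma_k. \tag{7}$$

Put $\zeta_k=\beta_kg_k^Td_{k-1}/\gamma_k^2$ if $d_k\ne-Q_kg_k$, and $\zeta_k=0$ otherwise.

**Lemma 2.1.** *Let $c=\ell-1/(4t)$ and $\varpi=u+\eta$. With either switch,*
$$-g_k^Td_k\ge(\ell-\zeta_k+t\zeta_k^2)\gamma_k^2\ge c\gamma_k^2. \tag{8}$$
*With the switch (7), also $\|d_k\|_{B_k}\le\varpi\gamma_k$.*

*Proof.* By (4), $g_k^TQ_kg_k\ge\ell\gamma_k^2$ and $\|Q_kg_k\|_{B_k}\le u\gamma_k$. If $d_k\ne-Q_kg_k$, then $\bar\beta_k=\beta_k(1-t\zeta_k)$, so $\bar\beta_kg_k^Td_{k-1}=(\zeta_k-t\zeta_k^2)\gamma_k^2$. Since $\zeta-t\zeta^2\le1/(4t)$, we obtain (8). The last claim follows from the triangle inequality. □

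**Remark 2.2.** The condition on $t$ in [13] is $t>u/4$, because the proof of Lemma 2.1 there uses $Q_k^{-1}$ in place of $Q_k$. The counterexample in Section 3 satisfies both conditions.

The Wolfe conditions are
$$f(x_k+\alpha d_k)\le f(x_k)+\delta_1\alpha g_k^Td_k, \tag{9}$$
$$g(x_k+\alpha d_k)^Td_k\ge\delta_2g_k^Td_k. \tag{10}$$
Let $\bar\alpha_k=\gamma_k^2/(4\delta_1|g_k^Td_k|)$. We allow two line searches, each of which also supplies a point $x_k'$.

- **Wolfe:** $\alpha_k>0$ is any step satisfying (9)–(10), and $x_k'=x_k+\alpha_kd_k$.
- **Armijo:** $\alpha_k$ is the first of $\bar\alpha_k,\bar\alpha_k/2,\bar\alpha_k/4,\dots$ satisfying (9), and $x_k'=x_k+2\alpha_kd_k$.

The matrix $B$ is changed by two operations. Put
$$R(x',x)=f(x')-f(x)-g(x)^T(x'-x).$$
A *raise* with the pair $(x',x)$, where $y=g(x')-g(x)$, and a *reduction* along a vector $\theta$ are given by
$$b^i\leftarrow b^i+\frac{(y^i)^2}{2R(x',x)}\qquad\text{and}\qquad b^i\leftarrow b^i-\frac{(\theta^i)^2}{2\|\theta\|_{B^{-1}}^2}, \tag{11}$$
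respectively, for all $i$ simultaneously. A raise is skipped if $R(x',x)\le0$, and a reduction is skipped if $\theta=0$. A reduction at most halves each entry, so $B$ stays positive definite.

Finally, put $a_p=p/8$ and $A_p=a_1+\dots+a_p=p(p+1)/16$.

**Algorithm 1.**

**Input:** $x_0$, $b>0$ and the parameters (3). Set $k=p=0$, $B_0=bI$, $\Lambda=b$, $\xi=\|g_0\|^2/b$, $\theta=0$ and $\hat x=w_0=z_0=x_0$.

**Step 1.** If $g_k=0$, stop.

**Step 2.** Compute $d_k$ from (5) with the switch (7).

**Step 3.** Compute $\alpha_k$ and $x_k'$ by the Wolfe or the Armijo search.

**Step 4.** Set $w_{k+1}=x_k+\alpha_kd_k$ if this point satisfies
$$f(w_{k+1})\le f(x_k)-\|g_k\|^2/(2\Lambda). \tag{12}$$
Otherwise let $w_{k+1}$ be whichever of $x_k+\alpha_kd_k$ and $x_k-g_k/\Lambda$ has the smaller value of $f$. As long as (12) fails, double $\Lambda$ and repeat this choice.

**Step 5.** Test the inequalities
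$$f(x_k)-f(x_k+\alpha_kd_k)\ge\gamma_k^2/4, \tag{13}$$
$$\|g(w_k)-g(z_k)\|_{B_k^{-1}}^2\le2R(w_k,z_k). \tag{14}$$

- (a) If (13) fails, raise $B$ with $(x_k',x_k)$.
- (b) If (13) holds and (14) fails, raise $B$ with $(w_k,z_k)$.
- (c) If both hold, set $p\leftarrow p+1$ and then $\theta\leftarrow\theta+a_pg(z_k)$. If now
$$f(\hat x)-f(w_{k+1})\le A_p\xi, \tag{15}$$
reduce $B$ along $\theta$, halve $\xi$, and reset $p=0$ and $\theta=0$.

Call the resulting matrix $B_{k+1}$.

**Step 6.** If $p=0$, set $\hat x=w_{k+1}$. Put
$$z_{k+1}=w_{k+1}+\frac2{p+2}\left(\hat x-B_{k+1}^{-1}\theta-w_{k+1}\right).$$
Let $x_{k+1}=z_{k+1}$ if $f(z_{k+1})\le f(w_{k+1})$, and $x_{k+1}=w_{k+1}$ otherwise. Increase $k$ by one and go to Step 1.

An iteration is *regular* if case (c) occurs. A *cycle* is a block of consecutive iterations that ends when (15) is met in case (c).

We also study a version that keeps the iteration format of [13].

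**Algorithm 2.** Start from $B_0=bI$. At each iteration perform Steps 1–3 and set $x_{k+1}=x_k+\alpha_kd_k$. If (13) holds, reduce $B$ along $g_k$. Otherwise raise $B$ with $(x_k',x_k)$.

**Remark 2.3.** Several ingredients are borrowed. The operations (11) are modelled on the two terms of the diagonal BFGS update studied by Gilbert and Lemaréchal [7]. We analyze them by the trace and determinant technique of Powell [18] and Byrd and Nocedal [2]; see [8] for its non-asymptotic use with full matrices. Step 6 and Lemma 4.3 adapt Nesterov's estimate sequences [14], in a monotone form related to [1, 15]. Step 4 is the usual Cauchy decrease safeguard. The new device is to reduce $B$ once per cycle, along the accumulated gradient $\theta$, and to end cycles by (15). A slow cycle then forces a large correction of the scaling.

We use the following suppositions. The first two serve in Section 3 and the third in Section 4.

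**Supposition 2.4.** $F:=f(x_0)-\inf f$ is finite.

**Supposition 2.5.** The gradient is $L$-Lipschitz on $\mathcal U=\{x:f(x)\le f(x_0)\}$.

**Supposition 2.6.** The function $f$ is convex, with minimum value $f^*$ and nonempty solution set $X^*$. There are a positive diagonal matrix $D=\operatorname{diag}(D^1,\dots,D^n)$ and $\kappa\ge1$ such that, for all $x,x'$,
$$R(x',x)\le\tfrac12\|x'-x\|_D^2,\qquad\min_{x^*\in X^*}\|x-x^*\|_D^2\le2\kappa\,(f(x)-f^*). \tag{16}$$

The algorithms do not use $L$, $D$, $\kappa$ or $f^*$.

## 3. Convergence results

We begin with the original methods, run with zero stopping tolerance.

**Proposition 3.1.** *Let $\ell=1/2$, $u=1$, $t=2$ and $\delta_1\le1/2$, with any $\eta$ and $\delta_2$ allowed by (3). There is a $C^\infty$ function on $\mathbb R^2$, with bounded level sets and Lipschitz gradient, on which both original methods admit an infinite run of Wolfe steps with $\|g_{2j+1}\|=1$ for all $j$.*

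*Proof.* Choose $0<h_0<\min\{\eta,1/20\}$ and put
$$h_j=2^{-j}h_0,\qquad\tau_j=1+\frac1{j+1},\qquad\nu_j=\sum_{i>j}\tau_ih_i<\frac14.$$
We prescribe the data
$$x_{2j}=((-1)^j\tau_j,\nu_j),\qquad f_{2j}=\nu_j+\tfrac12\tau_jh_j,\qquad g_{2j}=((-1)^jh_j,0),$$
$$x_{2j+1}=(0,\nu_j),\qquad f_{2j+1}=\nu_j,\qquad g_{2j+1}=(0,1).$$
Let $\chi$ be smooth, equal to $1$ for $\|x\|\le1/2$ and to $0$ for $\|x\|\ge1$. With $e_2=(0,1)$, define
$$f(x)=(e_2^Tx)\chi(2x)+\sum_{j\ge0}\left[f_{2j}+g_{2j}^T(x-x_{2j})\right]\chi\!\left(4(j+2)^2(x-x_{2j})\right)+(1-\chi(x/6))\|x\|^2.$$
The terms have disjoint supports, since $1<\tau_j\le2$ and $\tau_j-\tau_{j+1}>(j+2)^{-2}$. Hence $f$ interpolates the data. The derivatives of order $r$ of the $j$th summand are $O(2^{-j}(j+2)^{2r})$, so $f$ is smooth. Also $f(x)=\|x\|^2$ for $\|x\|\ge6$, so its level sets and its Hessian are bounded.

We show by induction that $d_{2j}=-g_{2j}$ and that the prescribed points form a run. The first claim holds for $j=0$.

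The step $\alpha_{2j}=\tau_j/h_j$ leads to $x_{2j+1}$. There (6) fails because $h_j<\eta$. Both parameters equal $h_j^{-2}$, and $g_{2j+1}^Td_{2j}=0$. The second secant quotient is $0$, which (4) projects to $1/2$. Therefore
$$d_{2j+1}=\left((-1)^{j+1}/h_j,\,-1/2\right),$$
and the step $\alpha_{2j+1}=\tau_{j+1}h_j$ leads to $x_{2j+2}$.

At that point $g_{2j+2}^Td_{2j+1}=1/2$. The parameter $\beta$ equals $h_{j+1}^2$ for PRP and $2h_{j+1}^2$ for LS. In both cases $\bar\beta=\max\{0,\beta-\beta^2/h_{j+1}^2\}=0$. The first secant quotient is $\tau_{j+1}/h_{j+1}>1$, which is projected to $1$. Thus $d_{2j+2}=-g_{2j+2}$, whether or not (6) holds.

Finally, the data give $f_{k+1}-f_k=\frac12g_k^Ts_k<0$ and $g_{k+1}^Ts_k\ge0$ for every $k$. So all steps satisfy (9)–(10). □

The next result replaces Theorem 3.2 of [13] for the original methods. It does not require a bounded level set.

**Theorem 3.2.** *Let (3) and Suppositions 2.4–2.5 hold, and let $\varepsilon>0$. If an original method with Wolfe steps has $\|g_k\|>\varepsilon$ for $0\le k\le N$, then*
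$$N\le CLF\varepsilon^{-2}(1+\varepsilon^{-2}).$$
*In particular, $\liminf\|g_k\|=0$ on every infinite run.*

*Proof.* Here $\gamma_k=\|g_k\|$. Put $Y_k=1+|\beta_k|\|d_{k-1}\|/\gamma_k$ if $d_k\ne-Q_kg_k$, and $Y_k=1$ otherwise. Then $\|d_k\|\le CY_k(1+|\zeta_k|)\gamma_k$. The quadratic in (8) is positive, hence at least $(1+\zeta_k^2)/C$. It follows that
$$\|d_k\|^2\le CY_k^2|g_k^Td_k|. \tag{17}$$

Let $k<N$. By (8), both parameters satisfy $|\beta_{k+1}|\le C|g_{k+1}^Ty_k|/\varepsilon^2$. If $Y_{k+1}>1$, then (6) fails at $k+1$. Thus $Y_0,\dots,Y_N$ are at most $\bar Y:=C(1+\varepsilon^{-2})$.

The same bound on $\beta_{k+1}$ and Supposition 2.5 give $Y_{k+1}-1\le CL\alpha_k\|d_k\|^2/\varepsilon^2$. From (8) and (10),
$$(1-\delta_2)c\varepsilon^2\le y_k^Td_k\le L\alpha_k\|d_k\|^2.$$
Combining these two estimates and then using (17) and (9), we get
$$Y_{k+1}\le CL\varepsilon^{-2}\alpha_k\|d_k\|^2\le CL\varepsilon^{-2}Y_k^2\,(f(x_k)-f(x_{k+1})).$$
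Hence $\sum_{k<N}Y_{k+1}/Y_k\le CL\varepsilon^{-2}\bar YF$. The product of these $N$ ratios is $Y_N\ge1$, so their sum is at least $N$. □

For Algorithm 1 the full limit holds, although $Q_k$ is no longer confined to a fixed interval.

**Theorem 3.3.** *Under Suppositions 2.4–2.5, Algorithm 1 is well defined with either line search, and*
$$\sum_k\|g_k\|^2\le2\max\{b,2L\}\,F.$$
*Thus it stops at a stationary point or $\lim\|g_k\|=0$.*

*Proof.* By Lemma 2.1, $d_k$ is a descent direction. Since $f$ is continuously differentiable and bounded below, both searches have an admissible step.

Suppose that $x_k\in\mathcal U$ and $\Lambda\ge L$. Let $\alpha>0$ be the largest number not exceeding $1/\Lambda$ such that the segment from $x_k$ to $x_k-\alpha g_k$ lies in $\mathcal U$. Supposition 2.5 gives
$$f(x_k-\alpha g_k)\le f(x_k)-\tfrac12\alpha\|g_k\|^2<f(x_0).$$
By continuity and maximality, $\alpha=1/\Lambda$. So Step 4 ends, and $\Lambda$ never exceeds $\max\{b,2L\}$. Since $f(x_{k+1})\le f(w_{k+1})$, all iterates stay in $\mathcal U$. Summing (12) proves the claim. □

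## 4. Linear convergence rate

In this section Supposition 2.6 holds, and $(D,\kappa)$ is any pair satisfying it. We use the following standard consequence of convexity and the first inequality in (16); see [14, Theorem 2.1.5]:
$$\|g(x')-g(x)\|_{D^{-1}}^2\le2R(x',x)\quad\text{for all }x,x'. \tag{18}$$
In particular, Suppositions 2.4–2.5 hold with $L=\|D\|$. The quality of the initial scaling is measured by
$$\Psi=\sum_{i=1}^n\left[\frac b{D^i}+\ln\left(1+\frac{D^i}b\right)\right].$$
Each term is at least $1$, so $\Psi\ge n$.

To a raise and to a reduction we attach, respectively, the numbers
$$\sigma=\frac{\|y\|_{B^{-1}}^2}{2R(x',x)}\qquad\text{and}\qquad\rho=\frac{\|\theta\|_{D^{-1}}^2}{\|\theta\|_{B^{-1}}^2},$$
where $B$ is the matrix before the operation. The first two lemmas apply to both algorithms.

**Lemma 4.1.** *Let $\Gamma=\delta_1(1-\delta_2)c^2/\varpi^2\in(0,1)$. No raise is skipped, and every raise has $\sigma\ge\Gamma$. If (13) fails, then $\sigma\ge\Gamma\bar\alpha_k/\alpha_k$.*

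*Proof.* In case (b) of Step 5 we have $y\ne0$. Then $R>0$ by (18), and $\sigma>1$.

Suppose that (13) fails. Then (9) gives $\alpha_k<\bar\alpha_k$. We claim that $y=g(x_k')-g_k$ satisfies
$$y^Td_k\ge(1-\delta_2)|g_k^Td_k|.$$
For the Wolfe search this is (10). For the Armijo search the step $2\alpha_k$ violates (9), so convexity gives
$$g(x_k')^Td_k\ge\frac{f(x_k')-f(x_k)}{2\alpha_k}>\delta_1g_k^Td_k>\delta_2g_k^Td_k.$$
This proves the claim. Thus $y\neq0$, and $R(x_k',x_k)>0$ by (18).

By convexity, $R(x_k',x_k)\le y^T(x_k'-x_k)\le2\alpha_ky^Td_k$. The Cauchy–Schwarz inequality and Lemma 2.1 now yield
$$\sigma\ge\frac{y^Td_k}{4\alpha_k\|d_k\|_{B_k}^2}\ge\frac{\bar\alpha_k}{\alpha_k}\,\delta_1(1-\delta_2)\frac{(g_k^Td_k)^2}{\gamma_k^2\|d_k\|_{B_k}^2}\ge\Gamma\frac{\bar\alpha_k}{\alpha_k}.\qquad\square$$

**Lemma 4.2.** *Suppose that the first $N$ iterations contain $r$ raises and at most $J$ reductions. Put $T=b\operatorname{tr}D^{-1}+r$. Then, with sums taken over these operations,*
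$$\sum\rho\le2T,\qquad T+\sum\ln(1+\sigma)\le C(J+\Psi). \tag{19}$$

*Proof.* Let $W_k=D^{-1}B_k$. By (18), a raise increases $\operatorname{tr}W$ by at most $1$. It multiplies $\det W$ by
$$\prod_i\left(1+\frac{(y^i)^2}{2Rb^i}\right)\ge1+\sigma.$$
A reduction decreases $\operatorname{tr}W$ by exactly $\rho/2$. The numbers $\pi^i=(\theta^i)^2/(b^i\|\theta\|_{B^{-1}}^2)$ sum to $1$, so it multiplies $\det W$ by $\prod_i(1-\pi^i/2)\ge1/2$. Consequently
$$0<\operatorname{tr}W_N\le T-\tfrac12\sum\rho,$$
which proves the first claim.

Put $S=\sum\ln(1+\sigma)$ and $\mu=\ln(1+\Gamma)\in(0,1)$. Lemma 4.1 gives $\mu r\le S$, hence $T\le\Psi+S/\mu$. Apply the inequality $\ln x\le\mu x/2+\ln(2/\mu)$ to the diagonal entries of $W_N$. Since $\ln\det W_0\ge-\Psi$, we get
$$S-J\ln2-\Psi\le\ln\det W_N\le\frac{\mu T}2+n\ln\frac2\mu\le\frac{S+\Psi}2+\Psi\ln\frac2\mu.$$
Thus $S\le C(J+\Psi)$, and the same bound follows for $T$. □

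We turn to the cycles of Algorithm 1, numbered from $0$. Let $G_j$ be the value of $f(w_k)-f^*$ at the first iteration $k$ of cycle $j$. During that cycle $\xi$ equals $\xi_j=2^{-j}\|g_0\|^2/b$, and $f(\hat x)-f^*\le G_j$. Put $E_j=G_j/\xi_j$.

**Lemma 4.3.** *Cycle $j$ contains at most $1+4\sqrt{E_j}$ regular iterations. If it ends and $G_{j+1}>0$, then its reduction is not skipped and satisfies*
$$\rho_j\ge\frac{E_{j+1}^2}{16\kappa E_j}. \tag{20}$$

*Proof.* If the cycle reaches a $p$th regular iteration with $p\ge2$, then (15) failed at the preceding one. Thus $G_j>A_{p-1}\xi_j\ge(p-1)^2\xi_j/16$, which proves the first claim.

Let $l_1,\dots,l_p$ be the linearizations of $f$ at the points $z_k$ of the regular iterations performed so far in the cycle. Then $l_i\le f$ and $\theta=\sum_ia_i\nabla l_i$. We show by induction that the current values of $p$, $w$, $\theta$ and $B$ satisfy
$$A_pf(w)\le\psi:=\sum_{i=1}^pa_il_i(\hat x)-\tfrac12\|\theta\|_{B^{-1}}^2, \tag{21}$$
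up to the moment just before the reduction.

Both sides vanish when $p=0$. While $p>0$, the point $\hat x$ is fixed. An iteration with a raise decreases $f(w)$ and does not decrease $\psi$, so it preserves (21).

Consider a regular iteration $k$ that starts with counter $p$. Write
$$A=A_p,\quad a=a_{p+1},\quad A'=A_{p+1},\quad v=\hat x-B_k^{-1}\theta,\quad R=R(w_k,z_k),$$
and let $l$ be the linearization at $z_k$. Step 6 gives $A'z_k=Aw_k+av$. Since $f(w_k)=l(w_k)+R$, the new value of $\psi$ is
$$\psi'=\psi+a\,l(v)-\tfrac{a^2}2\|g(z_k)\|_{B_k^{-1}}^2\ge A'f(z_k)+AR-\tfrac{a^2}2\|g(z_k)\|_{B_k^{-1}}^2.$$
The point $x_k$ is $w_k$ or $z_k$, so (14) gives
$$\tfrac12\|g(z_k)\|_{B_k^{-1}}^2\le\gamma_k^2+\|g(z_k)-g_k\|_{B_k^{-1}}^2\le\gamma_k^2+2R.$$
We have $a^2\le A'/4$. If $p\ge1$, then $2a^2\le A$. If $p=0$, then $z_k=w_k$ and $R=0$. In both cases, $f(x_k)\le f(z_k)$ and (13) yield
$$\psi'\ge A'\left(f(x_k)-\gamma_k^2/4\right)\ge A'f(w_{k+1}).$$
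This proves (21).

We now use (21) twice at the end of the cycle. First, $l_i(\hat x)\le f(\hat x)$ and (15) give
$$\|\theta\|_{B^{-1}}^2\le2A_p\,(f(\hat x)-f(w))\le2A_p^2\xi_j.$$
Second, let $x^*\in X^*$ be nearest to $\hat x$ in the $D$-norm. Then $\sum_ia_il_i(\hat x)\le A_pf^*+\theta^T(\hat x-x^*)$, and (16) gives
$$A_pG_{j+1}\le\theta^T(\hat x-x^*)\le\|\theta\|_{D^{-1}}\sqrt{2\kappa G_j}.$$
Hence $\theta\ne0$ and $\rho_j\ge G_{j+1}^2/(4\kappa G_j\xi_j)$. This is (20), because $\xi_{j+1}=\xi_j/2$. □

We can now prove the main result.

**Theorem 4.4.** *Let Supposition 2.6 hold, let $0<\varepsilon<1$, and put*
$$\lambda=1+\ln\frac{\kappa\Psi\|D\|}{b\varepsilon}.$$
*With either CG parameter and either line search, Algorithm 1 reaches an iterate with $f(x_k)-f^*\le\varepsilon(f(x_0)-f^*)$ in at most*
$$C\left(\sqrt{\kappa\lambda(\lambda+\Psi)}+\Psi\right) \tag{22}$$
*iterations. With the Armijo search, (22) also bounds the total number of function and gradient evaluations. The constant $C$ depends only on the parameters (3).*

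*Proof.* Since $\Psi\ge b/\|D\|$, we have $\lambda\ge1$. We may assume $G_0>0$. Suppose that $f(x_N)-f^*>\varepsilon G_0$. Let the first $N$ iterations contain $J$ complete cycles and $r$ raises, and define $T$ as in Lemma 4.2. Then $G_0,\dots,G_J$ all exceed $\varepsilon G_0$.

Convexity and (16) give $G_0\le\|g_0\|_{D^{-1}}\sqrt{2\kappa G_0}$. Therefore
$$E_0\le2\kappa b\operatorname{tr}D^{-1}\le2\kappa T.$$
By (19), (20) and the inequality $E_{j+1}^2/E_j\ge2E_{j+1}-E_j$,
$$32\kappa T\ge\sum_{j<J}\frac{E_{j+1}^2}{E_j}\ge\sum_{j=0}^JE_j-2E_0.$$
It follows that
$$\sum_{j=0}^JE_j\le36\kappa T. \tag{23}$$
Every iteration is regular or contains a raise. Lemma 4.3, (23) and the Cauchy–Schwarz inequality give
$$N\le r+\sum_{j=0}^J\left(1+4\sqrt{E_j}\right)\le T+J+1+24\sqrt{\kappa(J+1)T}. \tag{24}$$

It remains to bound $J$. Applying (18) to $x_0$ and a minimizer gives $\|g_0\|^2\le2\|D\|G_0$. By (23),
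$$\varepsilon G_0<G_J=E_J\xi_J\le72\kappa T\,2^{-J}\|D\|G_0/b.$$
By (19), $T\le C(J+1)\Psi\le C2^{J/2}\Psi$. Thus $2^{J/2}\le C\kappa\Psi\|D\|/(b\varepsilon)$, and so $J+1\le C\lambda$. Now (19) gives $T\le C(\lambda+\Psi)$, and (24) proves the iteration bound.

For the evaluation bound, take the largest such $N$ and consider the first $N+1$ iterations. They contain at most $J+1$ reductions. Each uses a bounded number of evaluations, apart from the halvings in Step 3 and the doublings in Step 4.

Since $\Lambda\le\max\{b,2\|D\|\}$, there are at most $C\Psi$ doublings in total. Iteration $k$ has $\log_2(\bar\alpha_k/\alpha_k)$ halvings. If (13) holds, convexity gives $\alpha_k|g_k^Td_k|\ge\gamma_k^2/4$, so $\bar\alpha_k/\alpha_k\le1/\delta_1$. If (13) fails, Lemma 4.1 gives $\bar\alpha_k/\alpha_k\le\sigma/\Gamma$. By (19), the halvings therefore number at most $C(N+1+J+\Psi)$. This is within (22). □

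We specialize the theorem to the setting of [13, Theorem 4.3].

**Corollary 4.5.** *Let $f$ be twice continuously differentiable and satisfy (1), with minimizer $x^*$. For every $b>0$ there is a constant $K$, independent of $k$, such that Algorithm 1 satisfies*
$$\|x_k-x^*\|\le K\exp\left(-\frac k{C\sqrt{\kappa_*}}\right).$$
*If $b\le m$, then (22) holds with $\kappa=\kappa_*$, with $\Psi$ replaced by $n\ln(eM/b)$, and with $\lambda$ replaced by $\ln(enM/(b\varepsilon))$.*

*Proof.* A feasible pair in (2) has $m\le D^i\le\kappa M$, and $\kappa=M/m$ is feasible. So the minimum is attained by compactness. By Taylor's formula, a minimizing pair satisfies (16).

The bound (22) is at most $C\sqrt{\kappa_*}(\lambda+2\Psi)$. This has the form $C\sqrt{\kappa_*}\ln(1/\varepsilon)+N_0$ with $N_0$ independent of $\varepsilon$. The first claim follows because $f(x_k)$ decreases and $\frac m2\|x_k-x^*\|^2\le f(x_k)-f^*$.

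If $b\le m$, then $\kappa_*\le M/b$ and $1\le D^i/b\le(M/b)^2$. Hence $\Psi\le2n\ln(eM/b)$ and $\lambda\le C\ln(enM/(b\varepsilon))$. □

The last result shows what the adjustable safeguards achieve without extrapolation. With the Wolfe search, Algorithm 2 makes no evaluations outside the line search.

**Theorem 4.6.** *Let Supposition 2.6 hold and let $0<\varepsilon<1$. With either CG parameter and either line search, Algorithm 2 reaches $f(x_k)-f^*\le\varepsilon(f(x_0)-f^*)$ in at most $C(\kappa\ln(1/\varepsilon)+\Psi)$ iterations.*

*Proof.* Suppose that $x_N$ does not meet the target, and put
$$\omega_k=\frac{f(x_k)-f(x_{k+1})}{f(x_k)-f^*}.$$
Then $\prod_{k<N}(1-\omega_k)>\varepsilon$, so $\sum_{k<N}\omega_k\le\ln(1/\varepsilon)$.

As in the proof of Theorem 4.4, $f(x_k)-f^*\le2\kappa\|g_k\|_{D^{-1}}^2$. At each of the $J$ iterations with a reduction, (13) therefore gives $\rho\,\omega_k\ge1/(8\kappa)$. By the Cauchy–Schwarz inequality and (19),
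$$J^2\le8\kappa\ln(1/\varepsilon)\sum\rho\le C\kappa\ln(1/\varepsilon)(J+\Psi).$$
Thus $J\le\max\{\Psi,\,2C\kappa\ln(1/\varepsilon)\}$. Finally, $N=J+r\le C(J+\Psi)$ by (19). □

## 5. Conclusions

The diagonal methods of [13] need not drive the whole gradient sequence to zero under the Wolfe line search. Algorithm 1 does so for every function that is bounded below and has a Lipschitz gradient on the level set. Its nonconvex complexity $O(\varepsilon^{-2})$ has the same order as in [3, 12].

The main gain over earlier work is the linear rate. Under (1), the leading factor $\kappa_*$ of [6], or $\sqrt n\,\kappa_*$ of [10], is replaced by $\sqrt{\kappa_*}$, and the bound is uniform over the function class.

The results have three limitations. First, (22) depends on $n$ through $\Psi$, and it reduces to order $\sqrt{\kappa_*}\,\lambda$ only once $\lambda$ is comparable to $\Psi$. Second, the PRP and LS terms enter the rate analysis only through Lemma 2.1, so the gain is due to the scaling and the extrapolation. Third, no numerical experiments were carried out.
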